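\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\makeatletter
\renewcommand{\@seccntformat}[1]{\S\,\csname the#1\endcsname.\ }
\makeatother
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\I}{\mathcal I}
\newcommand{\Prob}{\mathbb P}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{flushleft}
{\large\bf ON THE RARITY OF STRICTLY OPTIMAL CONTROLS\\ IN INFINITE HORIZON CONTROL PROBLEMS}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent
We consider infinite horizon problems in $\R^d$ with free right endpoint, compact control sets, and locally bounded data that are measurable in time and $C^{1,1}$ in the state. A control is strictly optimal if it is optimal on $[0,T]$ for arbitrarily large $T$. Khlopin observed that the maximum principle for such controls can be overdetermined, and suggested that this makes them rare. We prove a rarity theorem with an exact threshold. The rank of a process is the codimension of its set of normal multipliers. After a typical (residual and prevalent) time-dependent perturbation of any fixed finite smoothness, every strictly optimal process, from every initial state, has rank at most one. Ranks zero and one occur robustly in every dimension. If the data and their state derivatives are locally Lipschitz in all variables, it suffices to perturb the payoff. For a fixed initial state, and for a typical continuous forcing and $C^1$ terminal price, a control can be optimal with a unique normal multiplier for at most two horizons if $d=2$, and for at most one if $d\ge3$. Both bounds are attained. No convexity, controllability or smoothness of the maximized Hamiltonian is assumed.

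\medskip\noindent
{\it Keywords}: infinite horizon, strictly optimal control, Pontryagin maximum principle, generic property, prevalence, box dimension.

\noindent
MSC: 49K15, 49K40, 28A80.\par}

\section{Definitions and notation}

Let $\T=[0,\infty)$. We study the maximization, as $T\to\infty$, of
\begin{equation}\label{J}
J[u](T)=\int_0^T g(t,x(t),u(t))\,dt
\end{equation}
subject to
\begin{equation}\label{sys}
\dot x=f(t,x,u),\qquad x(0)=\xi\in\R^d,\qquad u(t)\in U(t)\subset\R^m .
\end{equation}
Admissible controls are the measurable selectors of $U$. A pair $(x,u)$ satisfying \eqref{sys} is a {\it process}. The following is assumed throughout.

\smallskip\noindent
{\bf (A)} The map $U$ has nonempty compact values and a Borel graph, and is bounded on bounded intervals. The functions $f,g$ are differentiable in $x$. The maps $f,g,f_x,g_x$ are Borel in $t$ and continuous in $(x,u)$; on each bounded set they are bounded and uniformly Lipschitz in $x$. Finally, $|f(t,x,u)|\le M(t)(1+|x|)$ for $u\in U(t)$, with $M$ continuous.

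\smallskip\noindent
The results in which the dynamics is not perturbed need one more condition.

\smallskip\noindent
{\bf (L)} The maps $f,f_x,g_x$ are locally Lipschitz in $(t,x,u)$.

\smallskip
We call $T>0$ a {\it horizon} of the process $(x,u)$ if $J[u](T)\ge J[v](T)$ for all admissible $v$, with the same initial state. As in \cite{Kh}, a process is {\it strictly optimal} if its set of horizons is unbounded.

A {\it perturbation} is a triple $\pi=(b,c,h)$ with
\[
b\in C^{s+1}(\T,\R^d),\qquad c\in C^s(\T,\R^d),\qquad h\in C^s(\T\times\R^m,\R),
\]
where $s\ge0$ is a fixed integer. It replaces $f$ and $g$ by
\begin{equation}\label{pert}
f+c(t),\qquad g+h(t,u)+\dot b(t)x+b(t)\bigl(f+c(t)\bigr).
\end{equation}
Products of vectors are scalar products. The new problem again satisfies (A). The terms containing $b$ add $b(T)x(T)-b(0)\xi$ to $J[u](T)$, so $b$ is a terminal price. We use two classes of perturbations:
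\begin{itemize}
\item $\F^s$ consists of the triples $(b,c,0)$, a terminal price and a forcing;
\item $\Pc^s$ consists of the triples $(b,0,h)$, which change only the payoff.
\end{itemize}

To define ``typical'', fix smooth nonnegative functions $\rho$ on $\R$ and $\chi$ on $\R^{1+m}$ with compact supports, such that $\operatorname{supp}\rho\subset(0,1)$, $\int\rho=1$ and $\sum_{z\in\mathbb Z^{1+m}}\chi(\cdot-z)=1$. Put
\begin{equation}\label{noise}
\begin{gathered}
\tilde b(t)=\sum_{j\ge0}\zeta_j\frac{e^{-jt}}{j!},\qquad
\tilde c(t)=\sum_{i\ge0}2^{-i(s+1/2)}\sum_{j\ge0}\alpha_{ij}\,\rho(2^it-j),\\
\tilde h(t,u)=\sum_{i\ge0}2^{-i(s+1/2)}\sum_{z\in\mathbb Z^{1+m}}\alpha'_{iz}\,\chi\bigl(2^i(t,u)-z\bigr).
\end{gathered}
\end{equation}
The coefficients are independent; $\zeta_j,\alpha_{ij}$ are uniform on $[-1,1]^d$ and $\alpha'_{iz}$ on $[-1,1]$. The series converge uniformly with the required derivatives, with nonrandom bounds. Let $\tilde\pi=(\tilde b,\tilde c,0)$ for the class $\F^s$ and $\tilde\pi=(\tilde b,0,\tilde h)$ for $\Pc^s$. A {\it random perturbation} is $\pi_0+\kappa\tilde\pi$, where $\pi_0$ is any element of the class and $0<\kappa\le1$.

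A subset of the class is {\it thin} if it is closed under uniform convergence of $b,c,h$ on some fixed compact set of arguments, and has probability zero for every random perturbation. A property holds for a {\it typical} perturbation if it holds outside countably many thin sets. Such a property is prevalent in the sense of \cite{HSY}. It is also residual in the compact-open and Whitney topologies of $C^{s+1}\times C^s$. Indeed, cutting off $\tilde\pi$ outside the compact set and letting $\kappa\to0$ shows that a thin set has empty interior.

Random terminal prices have the following property.

\smallskip\noindent
{\bf (D)} If $t_1,\dots,t_k\in[0,N]$ have mutual distances at least $1/(2N)$, then $(b(t_1),\dots,b(t_k))$ has a density bounded by a constant depending only on $d,k,N,\kappa$.

\smallskip\noindent
To see this, fix $\zeta_j$ for $j\ge k$ and use the Vandermonde determinant of $e^{-t_1},\dots,e^{-t_k}$.

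\section{The maximum principle and the rank of a process}

Along a process of the perturbed problem consider the relations
\begin{subequations}
\begin{gather}
\dot\psi(t)=-\psi(t)f_x(t,x(t),u(t))-g_x(t,x(t),u(t)),\label{adj}\\
u(t)\in\operatorname*{Argmax}_{v\in U(t)}\bigl[\psi(t)f(t,x(t),v)+g(t,x(t),v)+h(t,v)\bigr].\label{max}
\end{gather}
\end{subequations}
They form the normal maximum principle for the data \eqref{pert}; the usual adjoint variable is $\psi-b$. Let $\Lambda(T)$ be the set of solutions of \eqref{adj} on $\T$ that satisfy \eqref{max} almost everywhere on $[0,T]$. It is a convex subset of a $d$-dimensional affine space, and it shrinks as $T$ grows. Let $\psi^T$ be the solution of \eqref{adj} with $\psi^T(T)=b(T)$. The maximum principle for a free endpoint \cite[Ch.~5]{Cl} states that
\begin{equation}\label{pmp}
\psi^T\in\Lambda(T)\quad\text{for every horizon }T .
\end{equation}

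The {\it rank} of a horizon $T$ is $d-\dim\Lambda(T)$. Later horizons have at least the same rank. The rank of a strictly optimal process is the largest rank of its horizons.

Rank $d$ means that the normal multiplier is unique. If the data are smooth and $u(t)\in\operatorname{int}U(t)$, then differences of multipliers annihilate $f_u$. In that case the rank is at least the dimension of the reachable subspace of the linearized system. Low rank is characteristic of controls that stay at corners of the constraint set.

On the half-line the maximum principle lacks a boundary condition \cite{Ha}. Seierstad \cite{Se} supplied one by passing to the limit in solutions of \eqref{adj} that vanish at remote times, and Aseev and Kryazhimskii \cite{AK} by an improper integral; see also \cite{Kh2,Kh3}. For a strictly optimal process, Khlopin \cite[Theorem~1]{Kh} obtained a multiplier as a normalized limit of the arcs $\psi^T$. The argument of \cite[Corollary~2]{Kh} shows that all these arcs coincide when the sets of pairs $(f,g)$ have unique normals on a set of times of positive measure. One arc must then vanish at every horizon, which gives $d$ equations for each scalar unknown. At the end of \cite[\S\,3]{Kh} this is offered as the likely reason why strictly optimal controls are rare. Related criteria and their existence theory are treated in \cite{CHL,Bo}. We know of no earlier theorem that establishes this rarity.

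The usual way to turn a count of equations into a theorem is to apply transversality to the Hamiltonian flow. Bressan, Mazzola and Nguyen \cite{BMN} use this method to study conjugate points and uniqueness for control-affine problems whose cost is smooth and uniformly convex in the control. Under (A) there is no such flow: extremals may branch, merge or chatter. Moreover, an overdetermined system can remain solvable under an infinite-dimensional family of perturbations (Example~\ref{ex3}).

We replace the flow by a monotonicity inequality for pairs of nearly optimal controls. In \S\,4 it bounds the number of horizons of rank $d$, sharply in the class $\F^0$. In \S\,5 it shows that, for bounded horizons and initial states, the optimal adjoint arcs almost surely form a set of finite dimension. The main result, Theorem~\ref{main} in \S\,6, follows from this. The examples in \S\,7 show that its threshold for the rank is exact.

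Several ideas are borrowed. Lemma~\ref{minty} is an approximate form of Minty's parametrization of monotone sets \cite{Mi,AA}. Bernard and Contreras \cite{BC} used the small size of singular sets of convex functions to control the minimizers of a whole family of Lagrangians at once. Theorem~\ref{dim} is a metric estimate in the same spirit, and its proof uses the choice of a minor of maximal volume \cite{GT}. The final count in Theorem~\ref{main} is of the kind used in \cite{SYC}.

\section{Two auxiliary estimates}

Fix $N\in\mathbb N$. Let $W_N$ be the set of triples $w=(T,\xi,\beta)$ with $0\le T\le N$ and $|\xi|,|\beta|\le N$. Given $w$, $c$, $h$ and a control $u$, let $x$ solve $\dot x=f+c$, $x(0)=\xi$, and put
\[
G(u;w,c,h)=\int_0^T\bigl(g(t,x,u)+h(t,u)\bigr)dt+\beta x(T).
\]
The {\it adjoint arc} is the solution $\psi$ of \eqref{adj} on $[0,T]$ with $\psi(T)=\beta$, extended by the constant $\beta$ to $[0,N]$. We call $u$ {\it $\eta$-optimal} if $G(u)>\sup_vG(v)-\eta$. A time $T$ is a horizon exactly when $u$ maximizes $G$ with $\beta=b(T)$.

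The letter $C$ denotes constants that depend on the data, on $N$, on $s$ and on local bounds for the perturbation. For a random perturbation they may depend on $\pi_0$ and $\kappa$. They never depend on the control or on the small parameters. Gronwall's inequality gives:

\smallskip\noindent
{\bf (E)} The arcs $x,\psi$ are bounded and Lipschitz on $[0,N]$, with constant $C$. For fixed $u$, the number $G$ and the arcs $x,\psi\in C[0,N]$ are Lipschitz functions of $(w,c,h)$, with constant $C$. Here $c$ is measured in $L^1[0,N]$, and $h$ uniformly on the graph of $U|_{[0,N]}$.

\smallskip
In the next lemma $h=0$ and is omitted. For $w=(S,\xi,\beta)$, call $u$ {\it $(\delta,\eta)$-optimal for $(w,c)$} if it is $\eta$-optimal for $c$ and some $(T,\xi,\beta_1)\in W_N$ with $S\le T\le S+\delta$ and $|\beta_1-\beta|\le\delta$.

\begin{lemma}\label{mono}
Let $w=(S,\xi,\beta)$ and $w'=(S,\xi,\beta')$ belong to $W_N$, and let $\delta\ge0$, $\eta>0$. Suppose that $u$ and $u'$ are $(\delta,\eta)$-optimal for $(w,c)$ and $(w',c')$, respectively. Let $X,X'$ be their states at time $S$, and $\psi,\psi'$ their adjoint arcs for these data. Put $\Delta=\|c-c'\|_{L^1}+|\beta-\beta'|$. Then
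\begin{equation}\label{two}
\int_0^S(\psi-\psi')(c-c')\,dt+(\beta-\beta')(X-X')
\ge-C\bigl(\Delta^2+\delta|X-X'|+\delta^2+\eta\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Keep $u$ and replace $c$ by $c'$. The increment $y$ of the trajectory satisfies $|y|\le C\Delta$ and $\dot y=f_xy+c'-c+O(\Delta^2)$. Hence
\[
\frac d{dt}(\psi y)=-g_xy+\psi(c'-c)+O(\Delta^2).
\]
Integrating and expanding $g$ in $x$, we obtain
\begin{equation}\label{taylor}
G(u;w',c')=G(u;w,c)+\int_0^S\psi(c'-c)\,dt+(\beta'-\beta)X+O(\Delta^2).
\end{equation}
The same holds with primed and unprimed objects exchanged.

Now keep $c$, and take $T,\beta_1$ from the definition of $(\delta,\eta)$-optimality of $u$. Compare $u$ with the control equal to $u'$ before $S$ and to $u$ after $S$. Let $z$ be the difference of the two trajectories. By (E), $|z(S)|\le|X-X'|+C\Delta$. On $[S,T]$ the controls agree, so $|z|\le C|z(S)|$ and $|z(T)-z(S)|\le C\delta|z(S)|$. Thus both the difference of the running payoffs on $[S,T]$ and $|\beta_1z(T)-\beta z(S)|$ are at most $C\delta|z(S)|$. It follows that
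\[
G(u;w,c)\ge G(u';w,c)-C\delta\bigl(|X-X'|+\Delta\bigr)-\eta .
\]
Add the symmetric inequality, apply \eqref{taylor} to $G(u;w',c')$ and $G(u';w,c)$, and use $\delta\Delta\le\delta^2+\Delta^2$. This gives \eqref{two}.
\end{proof}

\begin{lemma}\label{minty}
Let $K\ge1$ and $\gamma>0$. Let $Q\subset\R^n$ be a box centred at the origin, with all edges at least $\gamma$. Suppose that any two points $(a,p),(a',p')$ of a set $\Gamma\subset Q\times KQ$ satisfy
\[
(a-a')(p-p')\ge-K\bigl(|a-a'|^2+\gamma|p-p'|+\gamma^2\bigr).
\]
Then $\Gamma$ is covered by at most $C(n,K)\gamma^{-n}\operatorname{vol}Q$ cubes in $\R^{2n}$ with edge $\gamma$.
\end{lemma}

\begin{proof}
The point $p+2Ka$ lies in $3KQ$. Cover this box by $C\gamma^{-n}\operatorname{vol}Q$ sets of diameter $\gamma$. Suppose that two points of $\Gamma$ are sent to the same set, and put $r=|a-a'|$. Then $|p-p'|\le\gamma+2Kr$ and $(a-a')(p-p')\le\gamma r-2Kr^2$. The hypothesis gives
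\[
Kr^2\le(1+2K^2)\gamma r+2K\gamma^2 .
\]
So $r\le C\gamma$ and $|p-p'|\le C\gamma$. The preimage of each set is therefore covered by a bounded number of cubes.
\end{proof}

\section{The number of horizons}

\begin{theorem}\label{count}
Assume {\rm(A)}. Let $d\ge2$ and $s\ge0$, and fix $\xi\in\R^d$. For a typical perturbation in $\F^s$, no process starting at $\xi$ has more than
\[
k=1+\Bigl\lfloor\frac{s+3}{2(d-1)}\Bigr\rfloor
\]
horizons of rank $d$. In particular, for $s=0$ there are at most two such horizons if $d=2$, and at most one if $d\ge3$.
\end{theorem}

\begin{proof}
Suppose that $t_1<\dots<t_k<T$ are horizons of rank $d$. By \eqref{pmp}, the arcs $\psi^{t_l}$ and $\psi^T$ all lie in the one-point set $\Lambda(t_1)$. Hence $\psi^T(t_l)=b(t_l)$ for $l=1,\dots,k$.

For $N\ge|\xi|$, let $Z_N$ be the set of perturbations with $|b|\le N$ on $[0,N]$ for which there are times $0\le t_1<\dots<t_k<T\le N$, with mutual distances at least $1/N$, having the following property. For every $\eta>0$, some $\eta$-optimal control for $w=(T,\xi,b(T))$ has an adjoint arc with $|\psi(t_l)-b(t_l)|\le\eta$ for all $l$.

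Every perturbation that violates the theorem lies in some $Z_N$. By (E) and compactness of the set of times, $Z_N$ is closed under uniform convergence on $[0,N]$. It remains to prove that $Z_N$ has probability zero.

Take $\e=2^{-i}<1/(4N)$ and put
\[
\sigma=\kappa\e^{s+3/2},\qquad\delta=\e\sqrt\sigma,\qquad n=kd .
\]
Divide the possible tuples of times into at most $C\e^{-k}\delta^{-1}$ cells of the form
\[
t_l\in[j_l\e,(j_l+1)\e],\quad j_l\in\mathbb Z_{\ge0},\qquad T\in[S,S+\delta].
\]
Fix a cell that contains such a tuple. The corresponding part of $Z_N$ is again closed. We claim that its probability is at most $C\e^n$.

The times $j_1\e,\dots,j_k\e,S$ have mutual distances at least $1/(2N)$. The functions $\rho_l(t)=\e^{-1}\rho(t/\e-j_l)$ have integral one and are supported in $[0,S]$. Fix all coefficients of $\tilde c$ except $\alpha_{ij_1},\dots,\alpha_{ij_k}$. Then
\[
c=c^*+\sum_{l=1}^ka_l\rho_l,
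\]
where $c^*$ is fixed and $a=(a_1,\dots,a_k)$ is uniform on $[-\sigma,\sigma]^n$ and independent of $b$.

Let $C_0\ge1$ be a nonrandom Lipschitz constant for $b$ on $[0,N]$. Take all $a\in[-\sigma,\sigma]^n$, all $|\beta|\le N$, and all controls that are $(C_0\delta,\delta^2)$-optimal for $((S,\xi,\beta),c)$. For each of them put $X=x(S)$ and $p_l=\int\psi\rho_l\,dt$. Let $\Gamma$ be the set of the resulting points
\[
\bigl((a/\sqrt\sigma,\ \beta),\ (\sqrt\sigma\,p,\ X)\bigr)\in\R^{n+d}\times\R^{n+d}.
\]
This set depends on $c^*$, but not on the random values of $a$ and $b$.

We have $\|c-c'\|_{L^1}\le C|a-a'|$ and $\sigma\le1$. By Lemma~\ref{mono}, $\Gamma$ satisfies the hypothesis of Lemma~\ref{minty} with
\[
Q=[-\sqrt\sigma,\sqrt\sigma]^n\times[-N,N]^d,\qquad\gamma=\delta,\qquad K=C.
\]
So $\Gamma$ is covered by $C\sigma^{n/2}\delta^{-n-d}=C\e^{-n}\delta^{-d}$ cubes with edge $\delta$. In each of them, $a$, $\beta$ and $p$ are confined to cubes with edges $\e\sigma$, $\delta$ and $\e$, respectively.

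Suppose that $\pi$ belongs to the part of $Z_N$ under consideration, and take $\eta=\delta^2$. We obtain a point of $\Gamma$ with the actual value of $a$ and with $\beta=b(S)$. By (E), it satisfies $|p_l-b(j_l\e)|\le C\e$ for all $l$. For a given cube of the cover, the condition on $a$ has probability at most $\e^n$. By (D), the conditions on $b(S),b(j_1\e),\dots,b(j_k\e)$ have probability at most $C\delta^d\e^n$. These two events are independent. The total probability is at most
\[
C\e^{-n}\delta^{-d}\cdot\e^n\cdot\delta^d\e^n=C\e^n,
\]
uniformly in $c^*$. This proves the claim.

Since $2k(d-1)\ge s+4$, summation over the cells gives
\[
\Prob(Z_N)\le C\e^{kd-k}\delta^{-1}\le C\e^{k(d-1)-(2s+7)/4}\le C\e^{1/4}.
\]
Letting $\e\to0$ completes the proof.
\end{proof}

\section{The dimension of the set of adjoint arcs}

When the multiplier is not unique, different horizons have different adjoint arcs, and these must be controlled together. Let $\Psi_N^\eta(\pi)\subset C([0,N],\R^d)$ be the set of adjoint arcs of all $\eta$-optimal controls for all $w\in W_N$. Put
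\[
\Psi_N(\pi)=\bigcap_{\eta>0}\operatorname{cl}\Psi_N^\eta(\pi).
\]
This compact set contains the adjoint arcs of all optimal controls. It does not depend on $b$, because all terminal prices $|\beta|\le N$ are included.

\begin{theorem}\label{dim}
Assume {\rm(A)}, and put $D=16(2d+1)(s+m+2)$. Let $\pi$ be a random perturbation in $\F^s$ or, under {\rm(L)}, in $\Pc^s$. Almost surely, for every $N$ and all sufficiently small $\e$, the set $\Psi_N(\pi)$ is covered by at most $C\e^{-D}$ balls of radius $\e$ in the uniform norm.
\end{theorem}

\begin{proof}
Fix $N$ and a small $\e=2^{-i}$. Put
\[
q=2d+1,\qquad n=4q,\qquad\lambda=\e^{s+m+2},\qquad\eta=\lambda^{12}.
\]
Choose an $\eta$-net in $W_N$ with at most $C\eta^{-q}=C\lambda^{-3n}$ nodes. By (E), every element of $\Psi_N$ is within $C\eta$ of the adjoint arc of a $C_1\eta$-optimal control for some node, where $C_1$ is a constant. Fix a node $w=(T,\xi,\beta)$.

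\smallskip
{\it Step 1. Finitely many integrals determine the adjoint arc up to $C\e$.}
We attach to each control a vector $p=(p_\iota)_{\iota\in\I}$, and to each index $\iota$ a random coefficient $a_\iota$ of level $i$ in \eqref{noise}.

In the class $\F^s$, the $p_\iota$ are the coordinates of the vectors $\int\psi(t)\e^{-1}\rho(t/\e-j)\,dt$ with $(j+1)\e\le T$. The $a_\iota$ are the coordinates of $\sigma\alpha_{ij}$, where $\sigma=\kappa\e^{s+3/2}$. Here $\#\I\le C\e^{-1}$.

In the class $\Pc^s$, let $B$ be a ball containing $U(t)$ for all $t\le N$, and let $\chi_z(t,v)=\chi((t,v)/\e-z)$. The set $\I$ consists of those $z$ for which $\operatorname{supp}\chi_z$ meets $[0,T]\times B$. We put $p_z=\int_0^T\chi_z(t,u(t))\,dt$ and $a_z=\sigma\alpha'_{iz}$, where $\sigma=\kappa\e^{s+1/2}$. Here $\#\I\le C\e^{-m-1}$.

In both cases the $a_\iota$ are independent and uniform on $[-\sigma,\sigma]$, and
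\begin{equation}\label{sizes}
|p_\iota|\le C,\qquad\#\I\le C\e/\lambda,\qquad\kappa\lambda\le\sigma\le1 .
\end{equation}
We claim that, for two controls $u,u'$ and the same perturbation,
\begin{equation}\label{det}
\max_\iota|p_\iota-p'_\iota|\le C\lambda\quad\Longrightarrow\quad\|\psi-\psi'\|_\infty\le C\e .
\end{equation}
In the class $\F^s$ this holds because $\psi-\psi'$ is Lipschitz and vanishes on $[T,N]$.

In the class $\Pc^s$, let $F$ be bounded and Lipschitz on $[0,T]\times B$, with constant $C$, and let $0\le t_1\le t_2\le T$. For $z\in\I$, let $F_z$ be a value of $1_{[t_1,t_2]}F$ on $\operatorname{supp}\chi_z\cap([0,T]\times B)$. The function $1_{[t_1,t_2]}F-\sum F_z\chi_z$ is bounded by $C$ on $[0,T]\times B$. It is bounded by $C\e$ unless $t$ is within $C\e$ of $t_1$ or $t_2$. Hence
\[
\Bigl|\int_{t_1}^{t_2}\bigl(F(t,u(t))-F(t,u'(t))\bigr)dt\Bigr|\le C\e+C\lambda\,\#\I\le C\e .
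\]
By (L), we may take $F(t,v)=f(t,x(t),v)$. Gronwall's inequality then gives $|x-x'|\le C\e$ on $[0,T]$. Next take $F(t,v)=\psi(t)f_x(t,x(t),v)+g_x(t,x(t),v)$ and apply Gronwall's inequality backwards from $T$. This proves \eqref{det}.

\smallskip
{\it Step 2. Large simplices are unlikely.}
Let $P\subset\R^{\I}$ be the set of vectors $p$ of all $C_1\eta$-optimal controls for the node. For $I\subset\I$ with $\#I=r$, write $p_I$ for the projection to $\R^I$, and define
\[
V_I=\sup_{p^0,\dots,p^r\in P}\bigl|\det(p^1_I-p^0_I,\dots,p^r_I-p^0_I)\bigr|,
\qquad V_r=\max_{\#I=r}V_I .
\]
Set $V_0=1$, and $V_r=0$ for $r>\#\I$. Near-optimality is defined by a strict inequality. By (E), $V_I$ is therefore a lower semicontinuous, hence measurable, function of the random coefficients.

Let $\#I=n$, and fix all coefficients except $a=(a_\iota)_{\iota\in I}$. For two values $a,a'$ and points $p\in P(a)$, $p'\in P(a')$, we have
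\begin{equation}\label{mon2}
(a-a')(p_I-p'_I)\ge-C\bigl(|a-a'|^2+\eta\bigr).
\end{equation}
In the class $\F^s$ this is Lemma~\ref{mono} with $\delta=0$ and $\beta=\beta'$. In the class $\Pc^s$ the payoff is affine in $a$ with gradient $p_I$, so it suffices to add the two inequalities of near-optimality.

Inequality \eqref{mon2} is affine in $p$ and in $p'$, so it extends to the convex hulls of $P(a)$ and $P(a')$. Apply Lemma~\ref{minty} to
\[
\bigl\{(a/\sqrt\sigma,\sqrt\sigma\,p_I):\ a\in[-\sigma,\sigma]^n,\ p\in\operatorname{co}P(a)\bigr\},
\]
with $Q=[-\sqrt\sigma,\sqrt\sigma]^n$ and $\gamma=\sqrt\eta$. This is allowed because $\eta\le\sigma$ for small $\e$. The covering cubes have total volume at most $C(\sigma\eta)^{n/2}$. The rescaling preserves volume in $\R^{2n}$, and the projection of $\operatorname{co}P(a)$ to $\R^I$ has volume at least $V_I/n!$. Fubini's theorem yields
\[
\mathbb E V_I\le C(\eta/\sigma)^{n/2}\le C\lambda^{11n/2}.
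\]
Thus $\Prob(V_I\ge\lambda^n)\le C\lambda^{9n/2}$.

There are at most $C\lambda^{-n}$ sets $I$ and $C\lambda^{-3n}$ nodes. Therefore, outside an event of probability at most $C\lambda^{n/2}$, we have $V_n<\lambda^n$ at every node. By the Borel--Cantelli lemma, this almost surely holds for all small dyadic $\e$.

\smallskip
{\it Step 3. The cover.}
Suppose that $V_n<\lambda^n$. Let $r<n$ be the largest index with $V_r\ge\lambda^r$. Then $V_{r+1}<\lambda V_r$. Choose $I$ with $\#I=r$ and $p^0,\dots,p^r\in P$ whose determinant has modulus $\Delta\ge V_r/2$; if $r=0$, then $\Delta=1$. Each $p\in P$ can be written as
\[
p=p^0+\sum_{l=1}^r\theta_l(p^l-p^0)+y,\qquad y_I=0 .
\]
Cramer's rule gives $|\theta_l|\le V_r/\Delta\le2$. For $\iota\notin I$, the determinant formed from $p^0,\dots,p^r,p$ on the coordinates $I\cup\{\iota\}$ has modulus $\Delta|y_\iota|$. Hence $|y_\iota|\le V_{r+1}/\Delta\le2\lambda$.

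A $\lambda$-net for $\theta$ now splits $P$ into at most $C\lambda^{-n}$ sets of diameter at most $C\lambda$ in the maximum norm. Apply \eqref{det} and take the union over the nodes. We find that $\Psi_N$ is covered by $C\lambda^{-4n}=C\e^{-D}$ balls of radius $C\e$. Changing the constant gives the assertion for every small radius.
\end{proof}

\section{The rarity of strictly optimal controls}

\begin{theorem}\label{main}
Assume {\rm(A)}, and let $d\ge2$, $s\ge0$. There is a number $R=R(d,m,s)$ with the following property. For a typical perturbation in $\F^s$, no process, whatever its initial state, has more than $R$ horizons of rank at least two. In particular, every strictly optimal process has rank at most one.

Under {\rm(L)}, the same holds for a typical perturbation in $\Pc^s$, which leaves the dynamics unchanged.
\end{theorem}

\begin{proof}
Take $D$ from Theorem~\ref{dim}, and put $k=(d-1)D+1$ and $R=(d-1)k$. Let $Z_N$ be the set of perturbations for which there exist arcs $\psi_0,\dots,\psi_{d-2}\in\Psi_N(\pi)$, times $t_1,\dots,t_k\in[0,N]$ with mutual distances at least $1/N$, and numbers $|\theta_{lj}|\le N$, such that
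\begin{equation}\label{aff}
b(t_l)=\psi_0(t_l)+\sum_{j=1}^{d-2}\theta_{lj}\bigl(\psi_j(t_l)-\psi_0(t_l)\bigr),\qquad l=1,\dots,k .
\end{equation}

We first show that $Z_N$ is thin. Let $\pi_\nu\to\pi$ uniformly on $[0,N]$ and on the closure of the graph of $U|_{[0,N]}$. By (E), any sequence of arcs chosen from the sets $\Psi_N(\pi_\nu)$ has a uniformly convergent subsequence, and its limit lies in $\Psi_N(\pi)$. The times and the numbers $\theta_{lj}$ range over compact sets. So we may pass to the limit in \eqref{aff}, and $Z_N$ is closed.

For a random perturbation, fix $(c,h)$ for which Theorem~\ref{dim} holds. This fixes $\Psi_N$ and does not affect the law of $b$. Replace the arcs, the times and the numbers $\theta_{lj}$ by points of $\e$-nets. The number of choices is at most
\[
C\e^{-(d-1)D}\cdot\e^{-k}\cdot\e^{-k(d-2)} .
\]
The function $b$ and the arcs are uniformly Lipschitz. For each choice, \eqref{aff} therefore prescribes the values of $b$ at $k$ separated times up to $C\e$. By (D), this has probability at most $C\e^{kd}$. The conditional probability of $Z_N$ is thus at most $C\e^{k-(d-1)D}=C\e$ for all small $\e$, so it is zero.

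Now suppose that a process has horizons $\tau_0<\dots<\tau_R$ of rank at least two. Let $L_i$ be the affine hull of $\{\psi^{\tau_j}:i\le j\le R\}$. By \eqref{pmp}, all these solutions of \eqref{adj} lie in $\Lambda(\tau_0)$, so $\dim L_0\le d-2$. The chain
\[
L_0\supset L_k\supset\dots\supset L_{(d-1)k}
\]
has $d$ members, whose dimensions take at most $d-1$ values. Hence $L_i=L_{i+k}$ for some $i$.

Choose $\psi_0,\dots,\psi_{d-2}$ among the $\psi^{\tau_j}$ with $j\ge i+k$, with repetitions if necessary, so that their affine hull is $L_i$. Put $t_l=\tau_{i+l-1}$ for $l=1,\dots,k$. Each $\psi^{t_l}$ is an affine combination of $\psi_0,\dots,\psi_{d-2}$. Evaluating it at $t_l$ gives \eqref{aff}. On $[0,\tau_{i+k}]$, which contains every $t_l$, the chosen solutions coincide with elements of $\Psi_N(\pi)$ once $N$ is large. So $\pi\in Z_N$ for some $N$, and the first assertion follows.

If a strictly optimal process has one horizon of rank at least two, then so are all its later horizons, and there are infinitely many of them. This gives the second assertion.
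\end{proof}

Conditions on the data that force rank at least two now exclude strict optimality altogether. Condition (a) below is the uniqueness of normals used in the proof of \cite[Corollary~2]{Kh}.

\begin{corollary}
Assume {\rm(A)}, and let $d\ge2$. Suppose that one of the following holds for all $t$ in a set $E$ of positive measure, all $x\in\R^d$ and all $u\in U(t)$:
\begin{itemize}
\item[\rm(a)] there is at most one $p\in\R^d$ for which $u$ maximizes $pf(t,x,\cdot)+g(t,x,\cdot)$ on $U(t)$;
\item[\rm(b)] $U(t)$ is the closure of a domain with $C^1$ boundary, $f$ and $g$ are differentiable in $u$, and $\operatorname{rank}f_u(t,x,u)\ge3$.
\end{itemize}
Then, for every $s\ge0$ and a typical perturbation in $\F^s$, there is no strictly optimal process from any initial state. Under {\rm(b)} and {\rm(L)}, the same holds in $\Pc^s$ for every $s\ge1$.
\end{corollary}

\begin{proof}
Take a strictly optimal process and a horizon $T$ such that $E\cap[0,T]$ has positive measure. Choose finitely many elements of $\Lambda(T)$ that span its affine hull, and a time $t\in E\cap[0,T]$ at which they all satisfy \eqref{max}. A solution of \eqref{adj} is determined by its value at $t$.

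In case (a) these values coincide, so the rank is $d$. In case (b) each vector $\psi(t)f_u+g_u+h_u$ is zero or normal to $\partial U(t)$ at $u(t)$. So the differences of the values $\psi(t)$ lie in the preimage of a line under the map $p\mapsto pf_u$. This preimage has dimension at most $d-2$. In both cases the rank is at least two, and Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
The conclusion of Theorem~\ref{main} cannot be avoided by tuning finitely many parameters, such as a discount rate. Let $f,g$ depend on $\nu\in\R^\ell$. Suppose that the assumptions hold locally uniformly in $\nu$, and that $f,g,f_x,g_x$ are Lipschitz in $\nu$ on bounded sets. Append $\nu$ to $w$, with $|\nu|\le N$. Then (E) remains true, and the only change in the proofs of Theorems~\ref{dim} and~\ref{main} is that $q=2d+1+\ell$. So one typical perturbation serves all $\nu$, with a larger $R$.
\end{remark}

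\begin{remark}
Our perturbations depend on time, and the bound $R$ grows with $s$. We make no claim of genericity in the $C^\infty$ topology or within the class of autonomous problems. Nor do we claim that $D$ or $R$ is optimal.
\end{remark}

\section{Examples}

In all three examples $f(t,x,u)=u\in\R^d$, and both (A) and (L) hold.

\begin{example}[Ranks zero and one are robust]
Write $u=(u_1,\bar u)\in\R\times\R^{d-1}$ and $b=(b_1,\bar b)$. Let
\[
U=[-3,3]\times\{|\bar u|\le1\},\qquad g=x_1\cos t-\tfrac12u_1^2-|\bar u|-|\bar u|^2 .
\]
Take any perturbation $(b,c,h)$ with $|b|\le1/4$, $h\in C^1$ and $|h_u|\le1/4$. Then
\[
\psi^T(t)=\bigl(\sin T+b_1(T)-\sin t,\ \bar b(T)\bigr).
\]
Up to terms independent of $u$, the perturbed payoff on $[0,T]$ equals
\[
\int_0^T\bigl(\psi^T(t)u-\tfrac12u_1^2-|\bar u|-|\bar u|^2+h(t,u)\bigr)dt ,
\]
so it can be maximized pointwise. If $|\bar p|\le3/4$, the function $\bar p\bar u-|\bar u|-|\bar u|^2+h(t,u_1,\bar u)$ is maximal at $\bar u=0$. Let $u_1^0(t)$ be the least maximizer of $-u_1\sin t-\frac12u_1^2+h(t,u_1,0)$ on $[-3,3]$. It is measurable in $t$ and lies in $(-3,3)$.

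Every positive root of $\sin T+b_1(T)=0$ is a horizon of the control $(u_1^0,0)$. These roots are unbounded, so the control is strictly optimal. Stationarity in $u_1$ fixes the first coordinate of a multiplier, while $(-\sin t,\bar p)\in\Lambda(T)$ for all $|\bar p|\le3/4$. The rank is exactly one.

If the first coordinate is deleted, then $\bar u=0$ has every $T>0$ as a horizon, and its rank is zero. Thus the threshold in Theorem~\ref{main} is exact in every dimension, in $\F^s$ for $s\ge0$ and in $\Pc^s$ for $s\ge1$. Since $g$ is strictly concave in $u$, the example also shows that strict concavity alone does not make strictly optimal controls rare.
\end{example}

\begin{example}[The bounds of Theorem~\ref{count} for $s=0$ are attained]
Let $\phi:\T\to\R^d$ be a smooth curve with $|\phi|\le1$. Let $U=\{|u|\le4\}$ and $g=\dot\phi(t)x-\frac12|u|^2$. For a perturbation in $\F^s$ with $|b|\le1$, the unique optimal control on $[0,T]$ is
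\[
u(t)=\phi(T)+b(T)-\phi(t).
\]
It is interior, so $T$ is a horizon of rank $d$. Two times $T,T'$ are horizons of one process exactly when $(\phi+b)(T)=(\phi+b)(T')$.

For $d=2$, let $\phi$ have a transversal self-intersection at positive times. By stability of the degree, $\phi+b$ has a double point for every uniformly small $b$. So two horizons occur robustly. For this problem, Theorem~\ref{count} with $s=0$ says that a typical plane curve has no triple points, and that a typical curve in higher dimension has no double points.
\end{example}

\begin{example}[Neither $b$ nor $c$ can be omitted from $\F^s$]\label{ex3}
Let $U=\{|u|\le1\}$ and $h=0$. If $g=-|u|^2$ and $b=0$, then $u=0$ is strictly optimal, with rank $d$, for every $c$.

Now let $g=-xu$, $\xi=0$ and $c=0$. The perturbed payoff on $[0,T]$ equals $b(T)x(T)-\frac12|x(T)|^2$. If $|b(0)|<1/2$ and $|\dot b|<1/2$, the trajectory
\[
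x(t)=b(t)-\max\{1-t,0\}\,b(0)
\]
has an interior control and satisfies $x(T)=b(T)$ for $T\ge1$. Every $T\ge1$ is therefore a horizon of rank $d$. The overdetermined system stays solvable for all these terminal prices. For $d\ge2$, Theorem~\ref{main} shows that strictly optimal processes of rank $d$ disappear once $b$ and $c$ are chosen typically together.
\end{example}

\end{document}
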